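\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ru}{R^{\uparrow}}
\newcommand{\Ri}{R^{\infty}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The pointwise cost of correcting an estimator\\ of a multivariate monotone function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimator of a monotone function can be made monotone without increasing its uniform error. We show that in high dimensions no correction can protect its pointwise error. We consider Gaussian linear regression on a cube, with orthogonal design and $d$ non-negative coefficients. For every class of coefficient vectors that is closed under permuting and decreasing coordinates, the minimax pointwise risk of monotone estimators, linear or not, is within universal constants of the minimax uniform risk. On the full orthant it exceeds the risk of least squares by a factor of order $d$, and we identify the exact constant. If the regression function is bounded by one and $n^{1/2}\ll d\ll n$, the maximal pointwise risk of least squares tends to zero, while no monotone estimator asymptotically improves on the zero function. In additive white noise models with H\"older smoothness $s$, monotonicity costs a factor of order $d^{2s/(2s+1)}$. These results rest on a coupling inequality, which we show is sharp up to a factor of eight in every dominated model with a bounded parameter on a finite domain. On a finite univariate grid the situation is different. For any known error distribution with finite variances, a suitably weighted isotonic regression retains the mean squared error at every point, up to a factor arbitrarily close to four.
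\end{abstract}

\section{Introduction}

\subsection{Background}

Suppose that a function $\theta_0$ is known to be non-decreasing in each of its arguments, and that a good estimator $\theta_n$ of $\theta_0$ is not. It is usual to replace $\theta_n$ by a nearby monotone function. Westling, van der Laan and Carone \cite{WLC} gave a general justification for this practice. They showed that isotonic regression over a grid never increases the maximal error on the grid, and that it preserves the coverage of simultaneous confidence bands. In a fixed dimension, under strict monotonicity and regularity conditions, they also showed that the initial and corrected estimators are asymptotically equivalent.

Their stated aim is to retain the good properties of the initial estimator, whether these hold at each point or uniformly over the domain. The guarantees that they obtain for all monotone functions are of the second kind. Many uses of an estimator rely on the first kind: a prediction is made for one covariate profile, or an interval is reported at one dose. The distinction matters little in low dimensions, where pointwise and uniform rates typically differ by at most a logarithm. In high dimensions it is substantial. A linear function on $[-1,1]^d$ can be estimated with mean squared error $d/n$ at each point, but its squared uniform error is of order $d^2/n$.

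When the loss is a norm of the realized error, a constraint is never expensive, because a nearest point satisfying the constraint at most doubles the error. This argument says nothing about the largest pointwise risk, in which the maximum is taken outside the expectation. We ask whether pointwise accuracy can be retained by any method that returns a monotone function.

\subsection{Contribution and organization of the article}

We show that in standard high-dimensional models it cannot. Our lower bounds apply to every estimator whose output is monotone. They cover corrections, constrained fits, posterior means, and monotone tree ensembles or networks.
\begin{enumerate}
\item In any dominated model with a bounded parameter on a finite domain, we characterize the minimax pointwise risk of monotone estimators up to a factor of eight (Theorem~\ref{thm:dual}).
\item In the Gaussian linear model with orthogonal design and non-negative coefficients, we show that:
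\begin{enumerate}[(a)]
\item for every coefficient class closed under permuting and decreasing coordinates, pointwise estimation by a monotone function is as hard as uniform estimation, up to universal constants (Theorem~\ref{thm:main});
\item the risk has exact asymptotic constants on the orthant and on sparse classes, and on sparse classes the pointwise and uniform constants coincide (Theorem~\ref{thm:exact});
\item on the orthant, pointwise confidence intervals with a monotone endpoint must be as long, in order, as simultaneous bands (Corollary~\ref{cor:ci}).
\end{enumerate}
\item We treat two nonparametric cases:
\begin{enumerate}[(a)]
\item on a finite univariate grid, when the errors are dominated by variables of known distribution, a weighted isotonic regression retains the risk bound at all points up to a constant (Theorem~\ref{thm:chain});
\item in additive white noise models over H\"older classes, we find the minimax pointwise rates with and without the requirement of monotonicity, and they differ by a power of $d$ (Theorem~\ref{thm:add}).
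\end{enumerate}
\end{enumerate}
Theorem~\ref{thm:main} is our main result. Section~\ref{sec:ex} gives two examples. In the first, requiring a monotone output turns a consistently estimable function into one for which the data are asymptotically of no use in the worst case. Proofs are in the appendices.

\subsection{Related work}

Corrections that do not increase a norm of the error are studied in \cite{CFG,WLC,Chen}. Coordinatewise risk is a classical topic in order restricted inference. For independent normal means on a chain, isotonic regression improves every coordinate \cite{Lee81,Kelly}. The restricted maximum likelihood estimator can fail to do so under a tree order or with correlated errors \cite{Lee88,HP}. It can also increase the risk of a linear combination of five or more non-negative means \cite{SC}. The choice of projection under linear inequalities is studied in \cite{FK}. These failures concern particular estimators, and leave open whether another estimator avoids them.

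The closest result known to us that covers all estimators is that of Abowd et al.\ \cite{Abowd}. They showed that differentially private non-negative counts cannot answer all cell queries and their sum as accurately as unrestricted answers can. Their output is a vector of non-negative counts, which corresponds here to a linear estimator with non-negative coefficients. We impose no privacy constraint, allow every monotone function as output, and match the resulting risk with the uniform risk. The question is also related in spirit to the plug-in property of Bickel and Ritov \cite{BR}.

Several of our tools are borrowed. Lemma~\ref{lem:couple} is a variant of the method of two priors \cite{LNS,Tsy}, in which the evaluation point is random and the two points are ordered. The proof of Theorem~\ref{thm:dual} uses a form of the duality between distance to monotonicity and matchings of violated pairs \cite{Fischer}. The thresholding bounds are classical \cite{DJHS,DJ}. The choice of weights in Theorem~\ref{thm:chain} follows the fixed point argument for competitive equilibria, and resembles the change of density of Lewis \cite{Lewis}.

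\section{Main results}

\subsection{Definitions and statistical setup}

Let $\T\subset\mathbb{R}^d$ carry the component-wise order, and call $f:\T\to\mathbb{R}$ monotone if $s\le t$ implies $f(s)\le f(t)$. The data $X$ have distribution $P_\gamma$ for an unknown $\gamma\in\mathcal{G}$, and the target is a monotone function $\theta_\gamma$ on $\T$. Estimators may be randomized. An estimator $g$ is \emph{monotone} if each of its realizations is. We compare three minimax risks:
\begin{align*}
R&:=\inf_{g}\ \sup_{\gamma}\ \sup_{t}\ E_\gamma[g(t)-\theta_\gamma(t)]^2,\\
\Ru&:=\inf_{g\text{ monotone}}\ \sup_{\gamma}\ \sup_{t}\ E_\gamma[g(t)-\theta_\gamma(t)]^2,\\
\Ri&:=\inf_{g}\ \sup_{\gamma}\ E_\gamma\sup_{t}\,[g(t)-\theta_\gamma(t)]^2 .
\end{align*}
The model is the same in all three. In particular, the estimators competing in $R$ may use the knowledge that $\theta_\gamma$ is monotone. If $\T$ is finite, then
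\begin{equation}\label{eq:chain}
R\le\Ru\le\Ri ,
\end{equation}
since replacing $g$ by $t\mapsto\max_{s\le t}g(s)$ does not increase the uniform error. On a rectangular grid, isotonic regression has the same property \cite[Theorem 1]{WLC}. Our question is where $\Ru$ lies between the two ends of \eqref{eq:chain}.

We write $\phi$ for the standard normal density, $x_+:=\max(x,0)$ and $x_-:=(-x)_+$. The notation $a\asymp b$ means that $a/b$ is bounded away from zero and infinity, and $a\sim b$ means that $a/b\to1$.

\subsection{The risk of monotone estimators in a general model}

A \emph{coupling} is a random vector $(X,\Gamma,S,\Gamma',S')$, with $\Gamma,\Gamma'\in\mathcal{G}$ and $S,S'\in\T$, such that
\[
X\mid(\Gamma,S)\sim P_\Gamma\qquad\text{and}\qquad X\mid(\Gamma',S')\sim P_{\Gamma'} .
\]
It gives two explanations of the same data. Each consists of a parameter and an evaluation point that carries no further information about the data. Its \emph{gap} is $D:=\theta_\Gamma(S)-\theta_{\Gamma'}(S')$. If $S\le S'$ and $D>0$, no monotone function is correct under both explanations.

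\begin{lemma}\label{lem:couple}
For every coupling, every $\mathcal{G}_0\subseteq\mathcal{G}$ and every monotone estimator $g$,
\[
\sup_{\gamma\in\mathcal{G}_0}\sup_{t\in\T}E_\gamma[g(t)-\theta_\gamma(t)]^2\ \ge\ \tfrac14E\big[D_+^2\,I(S\le S',\ \Gamma\in\mathcal{G}_0,\ \Gamma'\in\mathcal{G}_0)\big].
\]
\end{lemma}

This is essentially the only obstruction. Let $\Omega$ be the supremum of $E[D_+^2I(S\le S')]$ over couplings in which $\Gamma$ and $\Gamma'$ take finitely many values.

\begin{theorem}\label{thm:dual}
If $\T$ is finite, the model is dominated by a $\sigma$-finite measure, and $\sup_{\gamma,t}|\theta_\gamma(t)|<\infty$, then $\Omega/4\le\Ru\le2\Omega$.
\end{theorem}

The proof applies to any partial order on $\T$. For the trivial order it characterizes $R$ through couplings with $S=S'$. Thus monotonicity is costly exactly when allowing $S\le S'$ permits much larger gaps.

\subsection{Pointwise estimation is as hard as uniform estimation}\label{sec:lin}

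We now take $\T=[-1,1]^d$, fix a non-empty set $B\subseteq[0,\infty)^d$, and consider
\begin{equation}\label{eq:model}
\theta_\beta(t)=\sum_{j=1}^d\beta_jt_j,\qquad X\sim N(\beta,\eps^2I_d),\qquad\beta\in B .
\end{equation}
Here $X$ is the least squares estimator in a Gaussian regression with $n$ observations, known error variance $\sigma^2$ and design matrix $A$ satisfying $A^\top A=nI_d$, so that $\eps^2=\sigma^2/n$. The estimator $t\mapsto\sum_jX_jt_j$ shows that
\begin{equation}\label{eq:ols}
R\le d\eps^2 .
\end{equation}
We use two conditions on $B$:
\begin{description}
\item[(A)] $B$ is invariant under permutations of the coordinates;
\item[(B)] if $\beta\in B$ and $0\le\beta'\le\beta$, then $\beta'\in B$.
\end{description}
They hold for the orthant, for cubes $[0,a]^d$, for sparse vectors, for the non-negative parts of strong and weak $\ell_p$ balls, and for unions and intersections of these sets. Write $\beta_{(1)}\ge\dots\ge\beta_{(d)}$ for the ordered coordinates, and define
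\[
\lambda_j:=\{\log(ed/j)\}^{1/2},\qquad\Lambda:=\sup_{\beta\in B}\sum_{j=1}^d\min\{\beta_{(j)},\eps\lambda_j\}.
\]

\begin{theorem}\label{thm:main}
In model \eqref{eq:model}, suppose that (A) and (B) hold. Then, for all $d\ge1$ and $\eps>0$, both $(\Ru)^{1/2}$ and $(\Ri)^{1/2}$ lie in the interval $[\Lambda/800,\ 7\Lambda]$. The same is true if $\T$ is replaced by its vertex set $\{-1,1\}^d$.
\end{theorem}

We have not optimized the constants. The theorem says that a monotone estimator gains nothing, in order, from being judged one point at a time. By \eqref{eq:ols}, the cost $\Ru/R$ is at least a constant multiple of $\Lambda^2/(d\eps^2)$, which is of order $d$ whenever $B\supseteq[0,\eps]^d$. On the vertex set, no larger cost is possible relative to an estimator with centered Gaussian errors. Indeed, the expected maximum of $2^d$ squared Gaussian errors is $O(d)$ times their largest variance, and isotonic regression does not increase that maximum.

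Orthogonality matters only for the constants. If the eigenvalues of $A^\top A/n$ lie in $[c_1,c_2]\subset(0,\infty)$, then adding independent Gaussian noise shows that the regression lies between two instances of \eqref{eq:model}, with $\eps^2=\sigma^2/(c_1n)$ and $\eps^2=\sigma^2/(c_2n)$.

The lower bound comes from the following construction.

\begin{lemma}\label{lem:sign}
Let $(b,s)$ be a random element of $[0,\infty)\times\{-1,1\}$ such that
\[
\psi(x):=E[s\,\phi(x-b)]\ge0\ \text{ for all }x,\qquad\int|x|\psi(x)\,dx<\infty .
\]
In model \eqref{eq:model} with $\eps=1$ and $B=[0,\infty)^d$, there is a coupling $(X,\beta,S,\beta',S')$ such that:
\begin{enumerate}[(i)]
\item the vectors $(X_j,\beta_j,S_j,\beta_j',S_j')$ are independent and identically distributed, with a law not depending on $d$, and $\beta_j$ and $\beta'_j$ are each distributed as $b$;
\item $S,S'\in\{-1,1\}^d$ and $S\le S'$ almost surely;
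\item $\beta_jS_j-\beta_j'S_j'$ is integrable with mean $-2\int x\psi(x)\,dx$. If $b$ is bounded, this mean equals $-2E[bs]$.
\end{enumerate}
\end{lemma}

The condition $\psi\ge0$ says that, whatever value of $b+Z$ is observed, with $Z$ an independent standard normal variable, the sign $s=1$ is at least as likely as $s=-1$. Nevertheless $E[bs]$ can be negative. To see this, give the points $(0,1)$, $(1,-1)$ and $(2,1)$ masses proportional to $1$, $1/3$ and $e/36$. Then
\begin{equation}\label{eq:three}
\psi(x)\propto\phi(x)\big(1-e^{x-1/2}/6\big)^2,\qquad E[bs]=-\frac{1/3-e/18}{4/3+e/36}<-\frac18 .
\end{equation}
With $d$ independent copies, every monotone estimator is on average at least as large at the vertex $(s_1,\dots,s_d)$ as at the opposite vertex. The true function is on average smaller there, by more than $d/4$.

\subsection{Exact constants and confidence intervals}

Let $\mathcal{D}$ be the set of continuous functions $\delta:\mathbb{R}\to[0,\infty)$ that equal $x_+$ outside a bounded set, and define
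\[
\kappa:=\inf_{\delta\in\mathcal{D}}\ \sup_{b\ge0}\ |E\,\delta(b+Z)-b| .
\]
This is the smallest maximal bias with which such a rule can estimate a non-negative normal mean.

\begin{theorem}\label{thm:exact}
Consider model \eqref{eq:model}.
\begin{enumerate}[(i)]
\item We have $1/8<\kappa\le(2\pi)^{-1/2}$. If $B=[0,\infty)^d$, then $\Ru\ge\kappa^2d^2\eps^2$ for every $d$, and $\Ru\sim\kappa^2d^2\eps^2$ as $d\to\infty$.
\item If $B$ is the set of non-negative vectors with at most $k$ non-zero coordinates, $k\to\infty$ and $k/d\to0$, then
\[
\Ru\sim\Ri\sim2k^2\eps^2\log(d/k).
\]
This remains true if the coordinates are also required to be at most $\eps\{2\log(d/k)\}^{1/2}$.
\end{enumerate}
\end{theorem}

Part (ii) and \eqref{eq:ols} give a polynomial cost whenever $k=d^{a}$ with $1/2<a<1$. The coupling behind part (i) also limits inference.

\begin{corollary}\label{cor:ci}
In model \eqref{eq:model} with $B=[0,\infty)^d$, fix $\alpha<1/2$. For each $d$, let $\ell\le u$ be estimators, at least one of them monotone, such that $P_\beta\{\ell(t)\le\theta_\beta(t)\le u(t)\}\ge1-\alpha$ for all $\beta$ and $t$. Then
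\[
\liminf_{d\to\infty}\ \frac{1}{d\eps}\ \sup_{\beta,t}E_\beta[u(t)-\ell(t)]\ \ge\ 2\kappa(1-2\alpha).
\]
\end{corollary}

Wald intervals have length $O(d^{1/2}\eps)$, and simultaneous bands of length $O(d\eps)$ are available. Requiring one monotone endpoint therefore removes the advantage, in order, of pointwise inference.

\section{Refined results under additional structure}

\subsection{Special case I: univariate functions}

In one dimension, pointwise accuracy can be retained under arbitrary dependence and heteroscedasticity. Let $\T=\{1,\dots,m\}$, and let $\theta_n$ be an initial estimator. For positive weights $w$, let $\theta_n^w$ minimize $\sum_tw_t[f(t)-\theta_n(t)]^2$ over monotone $f$. We assume:
\begin{description}
\item[(C)] under each $P_\gamma$ there are non-negative random vectors $\xi^+$ and $\xi^-$, whose distributions do not depend on $\gamma$, such that $-\xi^-\le\theta_n-\theta_\gamma\le\xi^+$ and $\sigma^2(t):=E\xi^+(t)^2+E\xi^-(t)^2\in(0,\infty)$ for all $t$.
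\end{description}
If the distribution of $\theta_n-\theta_\gamma$ does not depend on $\gamma$, we may take its positive and negative parts. Then $\sigma^2(t)$ is the mean squared error of $\theta_n(t)$. A known bound on an unknown bias can be added to both vectors.

\begin{theorem}\label{thm:chain}
Suppose that (C) holds, and let $\eta>0$. There are positive weights $w$, depending only on $\eta$ and the distributions of $\xi^+$ and $\xi^-$, such that
\[
E_\gamma[\theta_n^w(t)-\theta_\gamma(t)]^2\le(4+\eta)\,\sigma^2(t)\qquad\text{for all }\gamma\in\mathcal{G}\text{ and }t\in\T .
\]
\end{theorem}

For any weights, a maximal inequality bounds a weighted average of the pointwise risks. A fixed point argument then finds weights under which no single point exceeds the bound. Section~\ref{sec:ex2} shows that equal weights and inverse-variance weights do not have this property.

\subsection{Special case II: additive functions}

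Fix $s,L>0$. Let $\mathcal{F}$ be the set of non-decreasing functions on $[-1,1]$ that integrate to zero and have H\"older norm of order $s$ at most $L$. This norm is the sum of the supremum norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the H\"older constant, with exponent $s-\lceil s\rceil+1$, of the last of them. The additive white noise model on $\T=[-1,1]^d$ is
\begin{equation}\label{eq:add}
\theta(t)=\sum_{j=1}^df_j(t_j),\qquad dY_j(u)=f_j(u)\,du+n^{-1/2}dW_j(u),\qquad f_j\in\mathcal{F},
\end{equation}
where $W_1,\dots,W_d$ are independent Brownian motions.

\begin{theorem}\label{thm:add}
In model \eqref{eq:add}, for all $n,d\ge1$ and with constants depending only on $s$ and $L$,
\[
R\asymp d^2(nd)^{-2s/(2s+1)},\qquad\Ru\asymp d^2n^{-2s/(2s+1)} .
\]
\end{theorem}

An unrestricted estimator undersmooths each component, because the $d$ stochastic errors partly cancel while the $d$ biases need not. A monotone estimator cannot benefit from this. If $n^{s/(2s+1)}\le d\ll n^{s/(s+1)}$, then $R\to0$ while $\Ru$ is bounded away from zero.

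\section{Illustrative examples}\label{sec:ex}

\subsection{Example 1: A bounded regression function}

In model \eqref{eq:model}, let $\eps^2=1/n$ and $B=\{\beta\ge0:\sum_j\beta_j\le1\}$. These are the monotone linear forms that are bounded by one on the cube. The zero function, which ignores the data, has maximal risk one.

Since $\lambda_j\ge1$ and $\sum_j\lambda_j\le2^{1/2}d$, we have $\Lambda\asymp\min(1,dn^{-1/2})$. Theorem~\ref{thm:main} therefore gives $\Ru\asymp\min(1,d^2/n)$, whereas $R\le d/n$. More is true in the range where only the second bound vanishes.

\begin{corollary}\label{cor:zero}
In this example, if $d/n^{1/2}\to\infty$ and $d/n\to0$, then $R\to0$ and $\Ru\to1$.
\end{corollary}

For instance, with $d=n^{3/4}$, least squares has mean squared error at most $n^{-1/4}$ at every point and for every $\beta$. Every monotone estimator has mean squared error at least $1-o(1)$ at some point for some $\beta$.

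\subsection{Example 2: Correlated errors on a line}\label{sec:ex2}

Let $\T$ consist of $J$ consecutive blocks, of lengths $N,N^2,\dots,N^J$. Suppose that the error of $\theta_n$ equals $Z_j$ throughout block $j$, where $Z_1,\dots,Z_J$ are independent standard normal variables. All variances are one, so equal weights and inverse-variance weights coincide.

With these weights and $\theta_\gamma=0$, the corrected value at the first point is the smallest running average of the errors. As $N\to\infty$, the average over the first $j$ blocks tends to $Z_j$. The limiting mean squared error at the first point is therefore at least $E(\min_jZ_j)_-^2$, which is asymptotic to $2\log J$. The weights of Theorem~\ref{thm:chain} keep the mean squared error at most $4+\eta$ at every point, for all $J$ and $N$.

\section{Discussion}

Correction is harmless for uniform error. We have shown that, with a known error distribution, it can also be made nearly harmless for pointwise error in one dimension. In the high-dimensional linear models of Theorem~\ref{thm:main}, the uniform guarantee is, up to constants, all that a monotone estimator can offer. When pointwise accuracy matters in such problems, the initial estimate and its intervals should be reported alongside the corrected function.

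Our lower bounds are worst-case statements. The difficult coefficient vectors have many coordinates that are zero or hard to distinguish from zero, and the difficult evaluation points depend on the coefficients. There is no conflict with the asymptotic equivalence in \cite{WLC}, which concerns one strictly monotone function in a fixed dimension. Nor is there a conflict with the fact that projection in $L_2(Q)$ reduces the error averaged over a given distribution $Q$. The bounds apply when a guarantee is needed at every point, as it is for confidence intervals or under an unknown shift in the covariate distribution.

Several questions remain. We do not know whether $\Ru\asymp\Ri$ holds under (B) alone, and we do not have a closed form for $\kappa$. Theorem~\ref{thm:chain} asserts the existence of weights for a known error distribution. Computing them efficiently, and estimating them from the data used to build $\theta_n$, are left for future work.

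\appendix

\section{Proofs of Lemma~\ref{lem:couple} and Theorem~\ref{thm:dual}}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:couple}]
If $S\le S'$, then $g(S)\le g(S')$, so that
\[
D\le[\theta_\Gamma(S)-g(S)]+[g(S')-\theta_{\Gamma'}(S')].
\]
Hence $D_+^2$ is at most twice the sum of the two squared errors. Conditioning on $(\Gamma,S)$ shows that $E\{[g(S)-\theta_\Gamma(S)]^2I(\Gamma\in\mathcal{G}_0)\}$ is at most the maximal risk over $\mathcal{G}_0$. The same holds for $(\Gamma',S')$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:dual}]
The lower bound is Lemma~\ref{lem:couple}. For the upper bound, let $|\theta_\gamma|\le M$ and let $\mu$ dominate the model. The non-randomized monotone estimators with values in $[-M,M]$ form a convex, weak-$*$ compact subset of $L_\infty(\mu)^{\T}$. On this set each pointwise risk is convex and weak-$*$ lower semicontinuous. By the minimax theorem \cite{Fan}, it suffices to show that, for each finitely supported prior on $(\Gamma,S)$, some such estimator has Bayes risk at most $2\Omega$.

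Given $X$, let $w_t$ be the posterior probability that $S=t$. Where $w_t>0$, let $m_t$ and $v_t$ be the posterior mean and variance of $\theta_\Gamma(t)$ given also $S=t$. Let $g$ be the $w$-weighted isotonic regression of $m$ on $\{t:w_t>0\}$, extended monotonically to $\T$ with values in $[-M,M]$. Its Bayes risk is
\begin{equation}\label{eq:bayes}
E\sum_tw_tv_t+E\sum_tw_t(m_t-g_t)^2 .
\end{equation}

For the first term, put $S'=S$ and draw $\Gamma'$ as an independent copy of $\Gamma$ given $(X,S)$. This is a coupling. Its gap is conditionally symmetric, so $ED_+^2=ED^2/2=E\sum_tw_tv_t$. The first term is thus at most $\Omega$.

For the second term, fix $X$ and work on $\{t:w_t>0\}$. The Karush--Kuhn--Tucker conditions give multipliers $\mu_{st}\ge0$, for $s\le t$ and $s\ne t$, that vanish unless $g_s=g_t$ and satisfy
\[
w_s(m_s-g_s)=\sum_t\mu_{st}-\sum_r\mu_{rs}.
\]
Choose them with smallest total mass. Then $\mu_{rs}$ and $\mu_{st}$ cannot both be positive, since mass could be moved from both to $\mu_{rt}$. Consequently, $\mu_{st}>0$ implies $m_s>g_s=g_t>m_t$.

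For such pairs put $\pi_{st}:=\mu_{st}/(m_s-m_t)$, and otherwise put $\pi_{st}:=0$. A non-zero row satisfies $\sum_t\pi_{st}\le\sum_t\mu_{st}/(m_s-g_s)=w_s$, and similarly $\sum_s\pi_{st}\le w_t$. Moreover,
\[
\sum_{s,t}\pi_{st}(m_s-m_t)^2=\sum_{s,t}\mu_{st}[(m_s-g_s)+(g_t-m_t)]=\sum_tw_t(m_t-g_t)^2 .
\]
Complete $\pi$ to a joint distribution with both marginals $w$, by adding the normalized product of the residual marginals. These choices can be made semialgebraic in $(w,m)$, and hence measurable.

Given $X$, draw $(S,S')$ from this distribution. Then draw $\Gamma$ and $\Gamma'$ independently from the posteriors given $(X,S)$ and $(X,S')$. This is a coupling, and Jensen's inequality gives $E[D_+^2\mid X,S,S']\ge(m_S-m_{S'})_+^2$. The second term of \eqref{eq:bayes} is therefore also at most $\Omega$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:sign} and Theorem~\ref{thm:main}}

\begin{proof}[\bfseries Proof of Lemma~\ref{lem:sign}]
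We construct one coordinate and take $d$ independent copies. Let $Y=b+Z$ with $Z$ standard normal and independent of $(b,s)$. Let $f$ be the density of $Y$, and let $p(x):=P(s=1\mid Y=x)$. Then $(2p-1)f=\psi$, so $p\ge1/2$.

Draw $X$ from $f$, and independently draw $U$ uniformly on $(0,1)$. Put $S'=1$ if $U\le p(X)$, and $S=1$ if $U\le1-p(X)$; otherwise give them the value $-1$. Thus $S\le S'$. Draw $\beta'$ from the law of $b$ given $(Y,s)=(X,S')$, and $\beta$ from the law of $b$ given $(Y,s)=(X,-S)$.

Both $(X,\beta',S')$ and $(X,\beta,-S)$ are distributed as $(Y,b,s)$. Hence $X-\beta$ is standard normal and independent of $(\beta,S)$, and likewise for $X-\beta'$ and $(\beta',S')$. This gives a coupling satisfying (i) and (ii). For (iii), write
\[
\beta S-\beta'S'=X(S-S')-(X-\beta)S+(X-\beta')S' .
\]
The last two terms have mean zero. The first equals $-2X\,I(S\ne S')$, and $P(S\ne S',X\in dx)=\psi(x)\,dx$. Finally, $\int x\psi(x)\,dx=E[bs]$ for bounded $b$.
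\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:main}]
By scaling, take $\eps=1$. We prove the lower bound for $\Ru$ on the vertex set, and the upper bound for the uniform risk on the cube of a monotone estimator. By \eqref{eq:chain} and restriction to the vertices, these imply all the claims.

\emph{Step 1: the prior.} Fix $\beta^*\in B$. Put $v_j:=\min\{\beta^*_{(j)},\lambda_j\}$ for $j\le d$, and $v_j:=0$ for $j>d$. By (A) and (B), $B$ contains every $\beta\ge0$ with $\beta_{(j)}\le v_j$ for all $j$. Let $K$ be the set of powers of two in $[1,d]$. Since $v$ is non-increasing,
\[
V:=\sum_{k\in K}kv_k\ge\sum_jv_j .
\]
Let $\eta:=1/200$, $y_k:=\eta k/d$ and $a_k:=v_k/2$. For each $k\in K$, give the law of $(b,s)$ mass $2y_k$ at $(a_k,-1)$ and mass $y_k/2$ at $(2a_k,1)$. Put the remaining mass $p_0\ge1-5\eta$ at $(0,1)$. Then
\[
E[bs]=-\frac{\eta V}{2d},\qquad E[b]=\frac{3\eta V}{2d}.
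\]
With $z_k:=\exp(a_kx-a_k^2)$, minimizing each quadratic in $z_k$ gives
\[
\frac{\psi(x)}{\phi(x)}=p_0+\sum_{k\in K}y_k\Big(\tfrac12z_k^2-2e^{a_k^2/2}z_k\Big)\ge p_0-2\sum_{k\in K}y_ke^{a_k^2}.
\]
Since $e^{a_k^2}\le(ed/k)^{1/4}$, the subtracted term is at most $2\eta e^{1/4}/(1-2^{-3/4})<7\eta$. Thus $\psi\ge0$, and Lemma~\ref{lem:sign} gives a coupling with $S\le S'$ and $ED=\eta V$.

\emph{Step 2: restriction to $B$.} Let $F_j$ be the event that, for some $k\in K$, at least $k$ of the coordinates $\beta_i$ with $i\ne j$ exceed $v_{2k}$. Only atoms with index at most $k$ can exceed $v_{2k}$, so $P(b>v_{2k})\le5\eta k/d$. Therefore
\[
P(F_j)\le\sum_{k\in K}\binom dk\Big(\frac{5\eta k}{d}\Big)^k\le\sum_{k\ge1}(5e\eta)^k<\frac1{12}.
\]
We claim that $\beta\in B$ off $F_j$. Certainly $\beta_{(1)}\le v_1$. For $2\le i\le d$, let $k$ be the largest power of two less than $i$. Off $F_j$, at most $k<i$ coordinates exceed $v_{2k}$, so $\beta_{(i)}\le v_{2k}\le v_i$. This proves the claim.

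Define $F'_j$ in the same way from $\beta'$, and let $H:=\{\beta\in B,\ \beta'\in B\}$. For each $j$, the event $F_j\cup F_j'$ contains $H^c$ and is independent of $(\beta_j,\beta_j')$. Hence
\[
E[|D|\,I(H^c)]\le\sum_{j=1}^dE(\beta_j+\beta_j')\,P(F_j\cup F_j')\le\frac{3\eta V}{6},
\]
and so $E[D\,I(H)]\ge\eta V/2$. Lemma~\ref{lem:couple} and Jensen's inequality give $\Ru\ge(\eta V/4)^2=(V/800)^2$. Taking the supremum over $\beta^*$ proves the lower bound.

\emph{Step 3: the upper bound.} The sequence $j\lambda_j$ is increasing on $\{1,\dots,d\}$. Let $k$ be the number of indices with $j\lambda_j\le\Lambda$. If $\beta\in B$ and $j>k$, then $\beta_{(j)}\le\lambda_j$, since otherwise $\sum_{i\le j}\min\{\beta_{(i)},\lambda_i\}\ge j\lambda_j>\Lambda$. Hence $\sum_{j>k}\beta_{(j)}\le\Lambda$. If $k=0$, the zero estimator has uniform error at most $\Lambda$.

If $k\ge1$, let $\tau:=2\lambda_k$ and $\hat\beta_j:=(X_j-\tau)_+$. The estimator $\theta_{\hat\beta}$ is monotone, with uniform error $\|\hat\beta-\beta\|_1$. Writing $Z_j:=X_j-\beta_j$, we have
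\[
|\hat\beta_j-\beta_j|\le\min(\beta_j,2\tau)+(|Z_j|-\tau)_+ .
\]
The first terms sum to at most $4k\lambda_k+\Lambda\le5\Lambda$. Since $\phi(x+\tau)\le e^{-\tau^2/2}\phi(x)$ for $x\ge0$, the first two moments of $(|Z_j|-\tau)_+$ are at most $e^{-\tau^2/2}\le k/d$. By independence,
\begin{equation}\label{eq:tail}
E\Big[\sum_j(|Z_j|-\tau)_+\Big]^2\le k^2+k\le2k^2 .
\end{equation}
As $k\le\Lambda$, the root mean squared uniform error is at most $(5+2^{1/2})\Lambda\le7\Lambda$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:exact} and its corollaries}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:exact}(i)]
Take $\eps=1$, and write $h_\delta(b):=E\delta(b+Z)-b$. The choice $\delta(x)=x_+$ gives $\kappa\le(2\pi)^{-1/2}$. For the law in \eqref{eq:three} and any $\delta\in\mathcal{D}$, we have $E[s\,h_\delta(b)]=\int\delta\psi-E[bs]\ge-E[bs]$. Hence $\kappa>1/8$.

For $\delta\in\mathcal{D}$, the estimator $t\mapsto\sum_j\delta(X_j)t_j$ is monotone. Its bias is at most $d\sup_b|h_\delta(b)|$. Its variance is at most $C_\delta d$, because $\delta(x)-x_+$ is bounded. Thus $\limsup\Ru/d^2\le\kappa^2$.

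For the lower bound, $\{h_\delta:\delta\in\mathcal{D}\}$ is a convex subset of $C_0[0,\infty)$ at distance $\kappa$ from the origin. By the Hahn--Banach and Riesz theorems, there is a signed measure $q$ of total variation one with $\int h_\delta\,dq\ge\kappa$ for all $\delta\in\mathcal{D}$. Let $b$ have law $|q|$, and let $s:=(dq/d|q|)(b)$. Then $\psi(x)=\int\phi(x-b)\,q(db)$ is continuous.

The function $\delta(x)-x$ is the sum of a bounded function and $x_-$, and $b\ge0$. Fubini's theorem therefore applies, and gives
\begin{equation}\label{eq:sep}
\int[\delta(x)-x]\,\psi(x)\,dx\ge\kappa\qquad\text{for all }\delta\in\mathcal{D}.
\end{equation}
We may add to $\delta$ any non-negative continuous function of compact support, so \eqref{eq:sep} forces $\psi\ge0$. Next take $\delta(x)=x_+\min\{1,(x-r)_+\}$ and let $r\to\infty$. Monotone convergence gives
\[
\int x_+\psi(x)\,dx\le\int x_-\psi(x)\,dx-\kappa<\infty .
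\]
Lemma~\ref{lem:sign} now yields a coupling with $S\le S'$ and $ED\ge2\kappa d$. By Lemma~\ref{lem:couple} and Jensen's inequality, $\Ru\ge\kappa^2d^2$.
\end{proof}

\begin{proof}[\bfseries Proof of Theorem~\ref{thm:exact}(ii)]
Take $\eps=1$ and $\lambda:=\{2\log(d/k)\}^{1/2}\to\infty$. The estimator $\hat\beta_j=(X_j-\lambda)_+$ has error at most $\lambda+|Z_j|$ on the support of $\beta$, and at most $(|Z_j|-\lambda)_+$ elsewhere. Since $e^{-\lambda^2/2}=k/d$, the bound \eqref{eq:tail} holds with $\tau=\lambda$. The root mean squared uniform error of the monotone estimator $\theta_{\hat\beta}$ is thus at most $k\lambda+3k$.

For the lower bound, fix $\rho\in(0,1/4)$, and put $a:=(1-\rho)\lambda$ and $p:=(1-2\rho)k/d$. Give $(b,s)$ mass $p$ at $(a,-1)$, mass $\rho p$ at $(\lambda,1)$, and the remaining mass $p_0\to1$ at $(0,1)$. Then
\[
\psi(x)/\phi(x)=p_0+\rho p\,e^{\lambda x-\lambda^2/2}-p\,e^{ax-a^2/2}.
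\]
For $x\ge x_0:=(\lambda+a)/2+\log(1/\rho)/(\rho\lambda)$, the second term is at least as large as the third. For $x\le x_0$, the third term is at most
\[
p\,e^{a\lambda/2}\rho^{-1/\rho}\le(k/d)^\rho\rho^{-1/\rho}\to0 .
\]
So $\psi\ge0$ eventually, and Lemma~\ref{lem:sign} applies.

In the resulting coupling, the number of non-zero coordinates of $\beta$ is binomial with mean at most $(1-\rho)k$, and all coordinates are at most $\lambda$. The same holds for $\beta'$. Both vectors therefore belong to the smaller class in the statement with probability tending to one. Also $ED=2(1-2\rho)^2k\lambda$ and $\operatorname{var}D\le4dE[b^2]\le4k\lambda^2$, so $D/(k\lambda)\to2(1-2\rho)^2$ in probability.

Lemma~\ref{lem:couple} gives $\liminf\Ru/(k\lambda)^2\ge(1-2\rho)^4$, already on the vertex set. Let $\rho\to0$, and use \eqref{eq:chain} on the vertex set for $\Ri$.
\end{proof}

\begin{proof}[\bfseries Proof of Corollary~\ref{cor:ci}]
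Take $\eps=1$ and use the coupling from the proof of Theorem~\ref{thm:exact}(i). With probability at least $1-2\alpha$, both $u(S)\ge\theta_\beta(S)$ and $\ell(S')\le\theta_{\beta'}(S')$, and then $u(S)-\ell(S')\ge D$. On this event the interval at $S'$ has length at least $D$ if $u$ is monotone, and the interval at $S$ does if $\ell$ is monotone. By the law of large numbers, $D/d$ converges in probability to a limit that is at least $2\kappa$. The claim follows on taking expectations.
\end{proof}

\begin{proof}[\bfseries Proof of Corollary~\ref{cor:zero}]
We have $R\le d/n$ and $\Ru\le1$. Let $k$ be the largest integer at most $d/2$ such that $k\{2\log(d/k)\}^{1/2}\le n^{1/2}$. Then $k\to\infty$ and $k=O(n^{1/2})=o(d)$. By maximality, $2k^2\log(d/k)/n\to1$. The bounded sparse class of Theorem~\ref{thm:exact}(ii) is contained in $B$, so $\liminf\Ru\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:chain}}

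Write $\mathrm{Av}_w(f;u,v)$ for the $w$-weighted average of $f$ over $\{u,\dots,v\}$, and define
\[
M_wf(t):=\max_{u\le t}\mathrm{Av}_w(f;u,t),\qquad M'_wf(t):=\max_{v\ge t}\mathrm{Av}_w(f;t,v).
\]
By \cite[Theorem 1.4.4]{RWD}, $\theta_n^w(t)=\max_{u\le t}\min_{v\ge t}\mathrm{Av}_w(\theta_n;u,v)$. Taking $v=t$ gives an upper bound, and taking $u=t$ gives a lower bound. Since $\theta_\gamma$ is monotone,
\begin{equation}\label{eq:dom}
-M'_w\xi^-(t)\le\theta_n^w(t)-\theta_\gamma(t)\le M_w\xi^+(t).
\end{equation}

We recall the one-sided Hardy--Littlewood inequality. Let $f\ge0$ and $y>0$, and put $U_t:=\sum_{s\le t}w_s[f(s)-y]$, with $U_0=0$. Then $M_wf(t)>y$ if and only if $U_t>\min_{u<t}U_u$. If $\{a,\dots,b\}$ is a maximal run of such points, then $U_{a-1}=\min_{u<a}U_u$, and induction gives $U_b>U_{a-1}$. Summing over runs yields
\[
y\sum_tw_tI(M_wf(t)>y)\le\sum_tw_tf(t)I(M_wf(t)>y).
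\]
Integration over $y$ and the Cauchy--Schwarz inequality give $\sum_tw_t[M_wf(t)]^2\le4\sum_tw_tf(t)^2$. By symmetry, the same holds for $M_w'$.

For a probability vector $p$ on $\T$, put $w_t(p):=[p_t+\eta/(4m)]/\sigma^2(t)$ and
\[
F_t(p):=\frac{E[M_{w(p)}\xi^+(t)]^2+E[M'_{w(p)}\xi^-(t)]^2}{\sigma^2(t)} .
\]
Each $F_t$ is continuous, by dominated convergence. With $c:=4+\eta$, the maximal inequalities give
\begin{equation}\label{eq:walras}
\sum_tp_tF_t(p)\le\sum_tw_t(p)\sigma^2(t)F_t(p)\le4\sum_tw_t(p)\sigma^2(t)=c .
\end{equation}
Let $A(p):=\sum_t[F_t(p)-c]_+$. By Brouwer's theorem, the map with coordinates $\{p_t+[F_t(p)-c]_+\}/\{1+A(p)\}$ has a fixed point $p$ in the simplex. At this point, $p_tA(p)=[F_t(p)-c]_+$ for all $t$. If $A(p)>0$, then $F_t(p)>c$ whenever $p_t>0$, contradicting \eqref{eq:walras}. Hence $F_t(p)\le c$ for all $t$. By \eqref{eq:dom}, the weights $w(p)$ have the required property. \qed

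\section{Proof of Theorem~\ref{thm:add}}

\emph{Upper bounds.} For $h\le1$, use a kernel estimator of order $\lceil s\rceil-1$ and bandwidth $h$, with one-sided kernels near the boundary. At each point, its bias for $f_j$ is $O(h^s)$ and its variance is $O((nh)^{-1})$ \cite[Chapter 1]{Tsy}. Its stochastic part is a Gaussian process whose law does not depend on $f_j$.

The sum of the $d$ independent estimators has pointwise risk $O(d^2h^{2s}+d/(nh))$. The choice $h=(nd)^{-1/(2s+1)}$ gives the upper bound for $R$.

For $\Ru$, take $h=n^{-1/(2s+1)}$. Choose a grid containing $-1$ and $1$ so fine that each $f\in\mathcal{F}$ changes by at most $h^s$ between neighboring points. On this grid each kernel estimator satisfies (C) with $\sigma^2(t)=O(h^{2s})$. Apply Theorem~\ref{thm:chain} and extend the result as a step function. This gives a monotone estimator of $f_j$ with pointwise risk $O(h^{2s})$. The sum over $j$ is monotone, and has pointwise risk $O(d^2h^{2s})$ by Minkowski's inequality.

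\emph{Lower bounds.} Let $G$ be a smooth odd function on $\mathbb{R}$ that vanishes on $[-1/4,1/4]$, has positive derivative for $1/4<|u|<1$, and has zero derivative for $|u|\ge1$. Let $H$ be a smooth odd function supported in $[-3/4,3/4]$, with $H(u)=4u$ for $|u|\le1/2$. There is $b_0>0$ such that $G+bH$ is non-decreasing for all $b\in[0,b_0]$. Hence there is $c=c(s,L)>0$ such that, for all $h\le1$,
\[
f_j(u)=ch^sG(u/h)+\beta_jH(u/h),\qquad0\le\beta_j\le cb_0h^s,
\]
belongs to $\mathcal{F}$.

In this submodel there is a sufficient statistic with law $N(\beta,\eps^2I_d)$, where $\eps=(nh)^{-1/2}\|H\|_2^{-1}$. Moreover, $\theta(ht/4)=\sum_j\beta_jt_j$ for $t\in\{-1,1\}^d$. The problem therefore contains model \eqref{eq:model} on the vertex set, with $B=[0,cb_0h^s]^d$.

With $h=n^{-1/(2s+1)}$, we have $\eps\asymp h^s$ and $\Lambda\ge d\min(cb_0h^s,\eps)$. Theorem~\ref{thm:main} gives the lower bound for $\Ru$.

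With $h=(nd)^{-1/(2s+1)}$, compare $\beta=0$ with $\beta=cb_0h^s(1,\dots,1)$. The Kullback--Leibler divergence between them is a constant, and the values of $\theta$ at $(h/4,\dots,h/4)$ differ by $cb_0dh^s$. The two-point method \cite[Theorem 2.2]{Tsy} gives the lower bound for $R$. \qed

\end{document}
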